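# Exact Bayesian Learning of Identifiable Ancestor Relations in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional independences determine a Bayesian network only up to Markov equivalence, so the causal claims they can settle are those on which a whole equivalence class agrees. We give dynamic programming (DP) algorithms for the exact posterior probabilities of three such claims: that $s$ is an ancestor of $t$ in every DAG of the class, that it is an ancestor in none, and that the class identifies the causal effect of $s$ on $t$. For any structure-modular prior and decomposable likelihood, all pairs of $n$ variables are handled in $O(n^25^n)$ arithmetic operations. This is the bound that Chen, Meng and Tian (2015) obtained for ordinary ancestor relations. If the indegree is at most a constant $d$, the bound drops to $O(n^{d+2}3^n)$, and to $O(2.986^n)$ with fast matrix multiplication. To our knowledge, no single-exponential exact algorithm was known for these posteriors. The same bounds hold for the edges of the essential graph, and for equivalence under interventions with known targets.

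## 1 INTRODUCTION

A directed path from $s$ to $t$ in a causal Bayesian network (BN) says that $s$ influences $t$, possibly through other variables. Inferring such an ancestor relation involves two kinds of uncertainty. A finite sample leaves several Markov equivalence classes plausible, and each class may contain directed acyclic graphs (DAGs) that disagree about the relation. With the usual scores, more observational data remove only the first kind.

Exact Bayesian methods sum over all DAGs by dynamic programming. They were developed for edges (Koivisto and Sood, 2004; Tian and He, 2009) and then for ancestor relations (Parviainen and Koivisto, 2011). Chen, Meng and Tian (2015) computed ancestor posteriors under the uniform prior, which treats equivalent DAGs alike. The resulting number still mixes the two kinds of uncertainty. Section 3 gives a network on 11 nodes in which the posterior of a false ancestor relation converges to a value above 0.99.

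To separate the two, one needs the posterior probability that the *equivalence class* implies the relation, and the probability that it excludes it. These events quantify over all DAGs equivalent to the one being summed. Whether even one edge can be reversed may depend on distant parts of the graph, which a DP over node subsets has already forgotten.

In this paper we compute these posteriors exactly in single-exponential time, together with the posterior probability that a causal effect is identifiable. The key step is to write each event as a signed count of certificates inside a single DAG. The certificates are built from special directed paths, which we call threads. A certificate can be arbitrarily large, but it interacts with the rest of the DAG as if it were two nodes. Thus the rest can be summed out by inclusion–exclusion over sinks.

## 2 PRELIMINARIES

Let $G$ be a DAG on a set $V$ of $n$ nodes. We write $Pa(v)$ for the parents of $v$ and $Fa(v)=Pa(v)+v$ for its family, where $+$ and $-$ add and remove elements. The bracket $[\,\cdot\,]$ around a statement is its 0/1 indicator. We assume a decomposable likelihood and a structure-modular prior, so that for data $D$

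$$\Pr(G,D)\propto w(G)=\prod_{v\in V}B_v(Pa(v)). \tag{1}$$

The local scores $B_v$ are the input, and time is measured in arithmetic operations. Indegree at most $d$ means that $B_v(P)=0$ whenever $|P|>d$. For an event $f$, let $w(f)$ be the total weight of the DAGs satisfying it.

Let $\mathcal E(G)$ be the Markov equivalence class of $G$. Its *essential graph* directs the edges on which all members agree and leaves the others undirected. The connected components of the undirected part are the *chain components*. An orientation is *moral* if it is acyclic and has no v-structure. We use three standard facts.

**(F1)** Two DAGs are equivalent iff they have the same skeleton and v-structures (Verma and Pearl, 1990).

**(F2)** All edges inside a chain component are undirected, and contracting the components leaves an acyclic graph. All nodes of a component have the same parents outside it. The members of $\mathcal E(G)$ are obtained by choosing a moral orientation of each component independently (Andersson et al., 1997).

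**(F3)** If a graph has a moral orientation, then any clique, in any order, begins a topological order of some moral orientation. This follows from maximum cardinality search (Tarjan and Yannakakis, 1984).

In a moral orientation, parent sets are cliques, and a chordless path whose first edge points forward is a directed path. Hence a connected moral DAG has a unique source, which reaches every node.

For $s\ne t$, write $s\rightsquigarrow t$ if there is a directed path from $s$ to $t$. We study three events.

- **Def** (definite ancestor): $s\rightsquigarrow t$ in every member of $\mathcal E(G)$.
- **Poss** (possible ancestor): $s\rightsquigarrow t$ in some member of $\mathcal E(G)$.
- **Id**: no semi-directed path from $s$ to $t$ in the essential graph begins with an undirected edge. A path is semi-directed if none of its edges points backward.

Id holds exactly when the essential graph identifies the causal effect of $s$ on $t$ from the observational distribution (Perković, 2020). As usual, the causal reading assumes no hidden confounders.

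## 3 PREVIOUS APPROACHES

Let $A_v(S)=\sum_{P\subseteq S}B_v(P)$, and let $H(S)$ be the total weight of the DAGs on $S$. Then $\Pr(f\mid D)=w(f)/H(V)$. For a function $h$ on subsets of $V$, define

$$(Mh)(T)=\sum_{S\subseteq T}h(S)\prod_{v\in T-S}\bigl(-A_v(S)\bigr). \tag{2}$$

The operator $M$ is triangular with unit diagonal. The sink recurrence of Tian and He (2009) says that $MH=\delta_\emptyset$, where $\delta_S$ is 1 at $S$ and 0 elsewhere.

Chen et al. (2015) refined this recurrence to obtain all posteriors $\Pr(s\rightsquigarrow t\mid D)$ in $O(n^25^n)$ time. Pensar et al. (2020) improved the bound to $O(n3^n)$. Koivisto and Röyskö (2020) computed $H(V)$ in $O(2.985^n)$ operations. Features of the equivalence class have instead been approximated by sampling (e.g., Castelletti et al., 2018) or from the best few classes (Chen and Tian, 2014). For one given class, Fang et al. (2022) characterized Def and Poss graphically.

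The ordinary posterior can be misleading. Take disjoint sets $K_1,K_2$ of sizes 4 and 5. Let the true DAG be complete on $K_1\cup K_2$ with $K_1$ first, and add $t\to s$ and all edges from $s$ to $K_1$. This DAG is moral. Exactly $4!\,5!$ equivalent DAGs contain $t\to s$, because that edge forces $s\to K_1\to K_2$. At least $9!$ contain $s\to t$. Suppose the posterior concentrates on the true class and is uniform within it. Then the false relation $s\rightsquigarrow t$ has limiting posterior at least $126/127$. In contrast, $\Pr(\mathrm{Def}\mid D)\to0$ and $\Pr(\mathrm{Poss}\mid D)\to1$, which correctly reports that the data cannot decide.

More generally, suppose equivalent DAGs have equal likelihood, and let the prior be redistributed freely within each class. Then $\Pr(s\rightsquigarrow t\mid D)$ ranges over exactly the interval from $\Pr(\mathrm{Def}\mid D)$ to $\Pr(\mathrm{Poss}\mid D)$. The endpoints are attained by moving the mass of each undecided class to a member without, or with, the path.

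## 4 BAYESIAN LEARNING OF IDENTIFIABLE ANCESTOR RELATIONS

Fix $s\neq t$. For $X\subseteq W\subseteq V$, write $X\rightsquigarrow_W t$ if some directed path from a node of $X$ to $t$ has no other node in $W$. Here, and whenever we say that a node *reaches* another, paths of length zero are allowed.

### 4.1 Reduction to One Chain Component

Let $C$ be the chain component of $s$, let $\Pi$ be the common set of parents outside $C$, and put

$$Y=\{y\in C:\{y\}\rightsquigarrow_C t\}.$$

Call a clique $K\subseteq C$ with $s\in K$ a *shield* if every undirected path in $C$ from $s$ to $Y$ meets $K-s$. In particular, there is no shield when $s\in Y$.

**Lemma 1**

(a) *Poss holds iff $Y\ne\emptyset$.*

(b) *Id holds iff $Y\subseteq\{s\}$.*

(c) *In any $G'\in\mathcal E(G)$, the relation $s\rightsquigarrow t$ fails iff $Fa^{G'}(s)\cap C$ is a shield.*

*Proof.* By (F2), $y\in Y$ iff $y=t$ or $y$ is a parent of a component that reaches the component of $t$ in the contracted graph. So $Y$ is the same for all $G'\in\mathcal E(G)$, and $s\rightsquigarrow t$ holds in $G'$ iff $s$ reaches $Y$ within $C$. Part (a) follows, since $s$ can be made the source of $C$.

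A semi-directed path from $s$ to $t$ has its last node of $C$ in $Y$. That node differs from $s$ iff the first edge is undirected. Since $C$ is connected, every node of $Y$ arises in this way. This gives (b).

For (c), let $K=Fa^{G'}(s)\cap C$. Directed paths from $s$ avoid $K-s$, so they miss $Y$ if $K$ is a shield. Otherwise take a shortest path in $C$ from $s$ to $Y$ that avoids $K-s$. It is chordless and its first edge, if any, leaves $s$. Hence it is directed. □

The next lemma replaces the quantifier over $\mathcal E(G)$ by a sum over the nodes of $G$. Its proof combines the critical set of Fang et al. (2022) with the familiar count of cliques minus separators in a junction tree.

**Lemma 2**

$$[\neg\mathrm{Def}]=\sum_{v\in C:\,s\in Fa(v)}[Fa(v)\cap C\text{ is a shield}]\;-\sum_{v\in C:\,s\in Pa(v)}[Pa(v)\cap C\text{ is a shield}]. \tag{3}$$

*Proof.* By (F3), every clique of $C$ containing $s$ equals $Fa^{G'}(s)\cap C$ for some $G'\in\mathcal E(G)$. So Def fails iff a shield exists. If none exists, both sides are 0.

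Otherwise $s\notin Y$. Let $K_0$ consist of $s$ and the second nodes of all chordless paths in $C$ from $s$ to $Y$. Such a path contains only one neighbor of $s$, and every path can be shortened to a chordless one. Hence the shields are exactly the cliques containing $K_0$, and $K_0$ is itself a clique. The right side of (3) now counts the nodes $v$ with $K_0\subseteq Fa(v)$ and $K_0\not\subseteq Pa(v)$. The only such node is the last node of $K_0$ in $G$. □

### 4.2 Threads

Equation (3) still refers to $C$. We next show how to recognize the relevant part of $C$ from parent sets alone.

Call $W$ a *block with base* $P$ if $Pa(v)-W=P$ for every $v\in W$. A directed path that leaves a block never returns, since a path from $W$ to $P$ would close a cycle.

**Lemma 3** *If $W$ is a block and $G[W]$ is moral, then any moral reorientation of $G[W]$ gives a DAG equivalent to $G$. If $G[W]$ is also connected, then $W$ lies in one chain component.*

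*Proof.* A new cycle would have to leave $W$ and return through $P$, giving a path from $W$ to $P$ in $G$. Parent sets outside $W$ are unchanged. At a node of $W$, both before and after, the nonadjacent pairs of parents are the nonadjacent pairs in $P$. So (F1) applies. By (F3), each edge of $G[W]$ can be given either direction. □

A *thread ending at a set* $F$ is a sequence of nodes $x_1,\dots,x_m$, with $m\ge1$, such that the sets $F_{i-1}=Pa(x_i)$ and $F_m=F$ satisfy

$$x_i\in F_i\subseteq F_{i-1}+x_i\qquad(1\le i\le m). \tag{4}$$

Its *base* is $F_0$. Thus a thread is a directed path along which each node takes its parents from the family of its predecessor. Chickering (1995) uses a related comparison with the last parent to label compelled edges.

At most one $x\in F$ has $F\subseteq Fa(x)$, because two such nodes would be parents of each other. Hence all threads ending at $F$ are suffixes of the longest one.

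For $Z\subseteq F$, call a thread ending at $F$ *anchored in* $Z$ if $F_0\subseteq Z$ and $F_i\not\subseteq Z$ for $0<i<m$. It is the shortest thread ending at $F$ whose base lies in $Z$. **In particular, it is unique when it exists.**

**Lemma 4**

(a) *If a thread ending at $F$ has base $P\subseteq F$, then its nodes form a connected moral block with base $P$. This remains true after adding any node $v$ with $Pa(v)=F$. All these nodes lie in one chain component.*

(b) *For every nonempty clique $K\subseteq C$, there is a thread ending at $\Pi\cup K$ with base $\Pi$. Its first node is the source of $G[C]$.*

*Proof.* (a) The nodes $x_i$ are distinct and lie outside $P$. By (4), an element dropped from the sets $F_i$ never returns, so $P\subseteq F_i$ for all $i$. By induction, $F_i-P$ is a clique contained in $\{x_1,\dots,x_i\}$. This proves the first two statements, and Lemma 3 gives the third.

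(b) Take the last node of $K$ as the last node of the thread. Its parent set is $\Pi\cup K'$ for a clique $K'\subseteq C$. Repeat with $K'$ until the clique is empty. □

**Lemma 5** *Let $s\notin Z$, and suppose a thread ending at $Z+s$ is anchored in $Z$. Let $W$ be its node set and $X=W-Z$. Then $s\in X$, $W\subseteq C$, and some member of $\mathcal E(G)$ has $Pa(s)=Z$. Moreover, $(Z+s)\cap C$ is a shield iff $X\rightsquigarrow_W t$ fails in $G$.*

*Proof.* Let $P$ be the base and $Q=W\cap Z$. Since $P\subseteq Z$ and $Z+s\subseteq P\cup W$, we have $Z=P\cup Q$ and $s\in X$. Lemma 4(a) gives $W\subseteq C$.

We claim that $X$ is connected. For $x\in X-s$, let $j$ be the last index with $x\in F_j$. Then $j<m$. The set $F_{j+1}$ is not contained in $Z$, so it contains some $x'\in X$. Both $x$ and $x'$ lie in the clique $Fa(x_{j+1})\cap W$. Thus $x$ has a neighbor in $X$ with a larger last index. Repeating this step leads to $s$.

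Now reorient $W$ so that its order begins with $Q$ and then $s$. This is possible by (F3), since $Q+s=F_m-P$ is a clique. By Lemma 3 the resulting DAG $G'$ is equivalent to $G$, and it has $Pa(s)=Z$.

In $G'$, shortest paths from $s$ inside $X$ are directed, so the nodes of $W$ that $s$ reaches are exactly those of $X$. Hence $s\rightsquigarrow t$ in $G'$ iff $X\rightsquigarrow_W t$. The latter condition uses no edge inside $W$, so it is the same in $G$ and $G'$. Lemma 1(c) completes the proof. □

### 4.3 Summing over the Nodes Outside a Block

Let $P,E,X$ be disjoint and put $W=E\cup X$. Give the nodes of $W$ any parent sets that make $W$ an acyclic block with base $P$. Let $R(P,E,X)$ be the sum of $\prod_{v\notin W}B_v(Pa(v))$ over all choices of the other parent sets for which the whole graph is acyclic and $X\rightsquigarrow_W t$ fails. The proof below shows that the edges inside $W$ do not matter. For set functions $\alpha,\beta$, define

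$$\Phi(P,\alpha,\beta)=\sum_{E,X}\alpha(E)\,\beta(X)\,R(P,E,X), \tag{5}$$

where $E$ and $X$ range over disjoint subsets of $V-P$.

Write $(\alpha*h)(T)=\sum_{E\subseteq T}\alpha(E)h(T-E)$ for subset convolution, and put $h^{P}(S)=h(S)[P\subseteq S]$.

**Lemma 6** *$\Phi(P,\alpha,\beta)=H_2(V)$, where*

$$H_1=M^{-1}\bigl(\alpha*M(H^{P})\bigr),\qquad H_2=M^{-1}\bigl(\beta*M(H_1^{\{t\}})\bigr). \tag{6}$$

*Proof.* By linearity, take $\alpha=\delta_E$ and $\beta=\delta_X$. Both $M$ and $M^{-1}$ preserve the property of being supported on supersets of a given set. So both sides vanish unless $P,E,X$ are disjoint and $t\notin X$, which we now assume.

Merge $E$ into one node with parents $P$. Merge $X$ into one node with parents $P\cup E\cup\{t\}$. An empty set contributes no node. Consider a cycle in the merged graph. There are three cases.

- It avoids the merged nodes, and is a cycle of the original graph.
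- It enters a merged node from $P$. This gives a path from $W$ to $P$, and hence a cycle in the original graph.
- It enters only $X$, and does so from $t\notin W$. This gives $X\rightsquigarrow_W t$.

Conversely, an original cycle or a path witnessing $X\rightsquigarrow_W t$ gives a cycle after merging. Therefore $R(P,E,X)$ is the total weight of the acyclic merged graphs, where merged nodes have weight 1.

Let $h_1(T)$ be the total weight of the acyclic graphs on $T$ in which only $E$ is merged, with $h_1(T)=0$ unless $P\cup E\subseteq T$. Suppose $E\neq\emptyset$. Every nonempty DAG satisfies $\sum_J(-1)^{|J|}=0$, where $J$ ranges over the subsets of its sinks. Sum this identity with weights. The sets $J$ that omit the merged node contribute $(Mh_1)(T)$. Those that contain it contribute $-(M(H^P))(T-E)$. Hence

$$Mh_1=\delta_E*M(H^P).$$

If $E=\emptyset$, then $h_1=H^P$ and the same equation holds. So $h_1=H_1$.

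Define $h_2(T)$ likewise with both sets merged, and with $h_2(T)=0$ unless $P\cup W\cup\{t\}\subseteq T$. If $X\neq\emptyset$, the node $E$ is never a sink, and the same argument gives $Mh_2=\delta_X*M(h_1^{\{t\}})$. If $X=\emptyset$, this equation is immediate. So $h_2=H_2$, and $h_2(V)=R(P,E,X)$. □

### 4.4 Summing over Threads

For disjoint $P,Q,X$ and $A\subseteq X$, define

$$L(P,Q,A,X)=\sum\ \prod_{i=1}^m B_{x_i}(F_{i-1}).$$

The sum runs over the orderings $x_1,\dots,x_m$ of $Q\cup X$ and the sets $F_0,\dots,F_m$ that satisfy (4) and

$$F_0=P,\qquad F_m=P\cup Q\cup A,\qquad F_i\cap X\ne\emptyset\ \ (0<i<m).$$

This is the total weight of all possible threads with base $P$ and nodes $Q\cup X$ that end at $P\cup Q\cup A$ and are anchored in $P\cup Q$. We also put $L(P,\emptyset,\emptyset,\emptyset)=1$.

Dropped elements never return. Removing the last node $x$ therefore gives, for $Q\cup X\neq\emptyset$,

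$$L(P,Q,A,X)=\sum_{x\in Q\cup A}\ \sum_{A-x\,\subseteq\, A'\,\subseteq\, X-x}L(P,Q-x,A',X-x)\,B_x\bigl(P\cup(Q-x)\cup A'\bigr), \tag{7}$$

where $A'=\emptyset$ is omitted if $|Q\cup X|>1$.

For disjoint $P,Q\subseteq V-s$, write $Z=P\cup Q$. Define the following functions for $X\subseteq V-Z$ and $J\subseteq V-Z-s$. Each is zero on all other arguments, and $\ell_{P,Q}(X)=0$ if $s\notin X$.

$$\begin{aligned}
\ell_{P,Q}(X)&=L(P,Q,\{s\},X), \qquad \ell'_Z(J)=\ell_{Z,\emptyset}(J+s),\\
u_{P,Q}(Q\cup X)&=(-1)^{[Q\neq\emptyset]}L(P,Q,\emptyset,X),\\
e_Z^{\pm}(J)&=\prod_{v\in J}\bigl(\pm B_v(Z+s)\bigr),\\
g_{P,Q}(X)&=[Q=\emptyset,\,X=\{s\}]\,B_s(P)+\sum_{v\in Q}\ell_{P,Q-v}(X)\,B_v(Z-v+s)\\
&\qquad-\sum_{v\in X-s}\ell_{P,Q}(X-v)\,B_v(Z+s).
\end{aligned}$$

Note that $u_{P,\emptyset}=\delta_\emptyset$ by (7). We can now state the main identities.

**Theorem 1** *For all weights of the form (1), with sums over disjoint $P,Q\subseteq V-s$,*

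$$w(\neg\mathrm{Def})=\sum_{P,Q}\Phi\bigl(P,\ \delta_Q,\ g_{P,Q}\bigr), \tag{8}$$

$$w(\neg\mathrm{Poss})=\sum_{P,Q}\Phi\bigl(P,\ u_{P,Q},\ \ell_{Z,\emptyset}\bigr), \tag{9}$$

$$w(\mathrm{Id})=\sum_{P,Q}\Phi\bigl(P,\ u_{P,Q}*\delta_{\{s\}}*e_Z^-,\ \ell'_Z*e_Z^+\bigr). \tag{10}$$

*Proof.* In each case we write the indicator of the event as a signed count of blocks in $G$. We then multiply by $w(G)$ and sum first over the parent sets outside the block.

**Equation (8).** Take a term $v$ of the first sum in (3), and put $Z=Fa(v)-s$. Since $\Pi\subseteq Z$, Lemma 4(b) gives a thread ending at $Z+s$ and anchored in $Z$. It is unique, and its last node is $v$. Conversely, by Lemma 5, every such anchored thread whose last node has family exactly $Z+s$ comes from one term. That term equals 1 iff $X\rightsquigarrow_W t$ fails, where $W=Q\cup X$.

If the last node is $s$, its parent set is $Z$, so the thread has length one. Otherwise the last node is some $v\in Q$, and the rest of the thread is counted by $\ell_{P,Q-v}(X)$. These are the two positive parts of $g_{P,Q}$.

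In the same way, the terms of the second sum in (3) correspond to an anchored thread ending at $Z+s$ together with a node $v$ having $Pa(v)=Z+s$. Lemma 4(a) guarantees that $v\in C$. Since $s\to v$, adding $v$ to both $X$ and $W$ does not change whether $X\rightsquigarrow_W t$. This is the negative part of $g_{P,Q}$.

**Equation (9).** For $Z\subseteq V-s$, call a thread *lower* for $Z$ if it ends at $Z+s$ and has base $Z$. Call it *upper* for $Z$ if it ends at $Z$ and is anchored in $Z$. Each is unique when it exists. A lower thread is automatically anchored in $Z$, so its nodes lie in $C$. By Lemma 4(b), there is a lower thread for $\Pi$.

Suppose $Z$ has a lower thread, with first node $r$. We claim that $Z$ has an upper thread iff $Z\ne\Pi$. If $Z\neq\Pi$, then $Z=Pa(r)=\Pi\cup K$ for a nonempty clique $K\subseteq C$, and Lemma 4(b) applies. Conversely, by Lemma 4(a), the last node of an upper thread belongs to both $Z$ and the component of $r$. Hence $Z\neq\Pi$.

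It follows that, for any quantity $\varphi(Z)$,

$$\varphi(\Pi)=\sum_{Z\text{ with a lower thread}}\varphi(Z)\;-\sum_{Z\text{ with lower and upper threads}}\varphi(Z). \tag{11}$$

Let $X$ be the node set of the lower thread, and take $\varphi(Z)=[\text{no node of }X\text{ reaches }t]$. For $Z=\Pi$, the set $X$ contains the source of $G[C]$. So $\varphi(\Pi)=[Y=\emptyset]=[\neg\mathrm{Poss}]$.

Let $U$ be the node set of the upper thread and $P$ its base. In the first sum of (11), put $U=\emptyset$ and $P=Z$. Every node of $U$ is a proper ancestor of $r$. Thus $U$ and $X$ are disjoint, and $W=U\cup X$ is a block with base $P$. Also, $\varphi(Z)=1$ iff $X\rightsquigarrow_W t$ fails. With $Q=Z-P$, the signed weights of the two parts are $u_{P,Q}(U)$ and $\ell_{Z,\emptyset}(X)$. This proves (9).

**Equation (10).** Keep this notation and let $N=\{v:Pa(v)=Z+s\}$. Apply (11) with

$$\varphi(Z)=[\,X-s\rightsquigarrow_X t\text{ fails}\,]\cdot[\text{no node of }N\text{ reaches }t].$$

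We first show that $\varphi(\Pi)=[Y\subseteq\{s\}]$, which is $[\mathrm{Id}]$ by Lemma 1(b).

If $Y\subseteq\{s\}$, every directed path from $C$ to $t$ contains $s$, so $\varphi(\Pi)=1$. Otherwise take $y\in Y-s$. Starting at $y$, move to a parent in $C-s$ as long as one exists and the current node is outside $X$. The walk stops either in $X-s$, or at a node $v\notin X$ with $Pa(v)\cap C\subseteq\{s\}$. In the second case $v$ is not the source of $G[C]$, so $v\in N$. In both cases, the reversed walk followed by the path from $y$ to $t$ shows that $\varphi(\Pi)=0$.

Next expand

$$[\text{no node of }N\text{ reaches }t]=\sum_{\substack{J_1,J_2\subseteq N\\ J_1\cap J_2=\emptyset}}(-1)^{|J_1|}\,[\text{no node of }J_2\text{ reaches }t].$$

This holds because each $v\in N$ contributes a factor $1-1+[v\text{ does not reach }t]$.

The set $W=U\cup X\cup J_1\cup J_2$ is a block with base $P$. A path of either kind excluded by $\varphi$ avoids $U$ and $Z+s$, so it enters no node of $N$ or $X$ after its start. The two path conditions therefore combine into the failure of $(X-s)\cup J_2\rightsquigarrow_W t$. The part $U\cup\{s\}\cup J_1$ is weighted by $u_{P,Q}*\delta_{\{s\}}*e_Z^-$, and the part $(X-s)\cup J_2$ by $\ell'_Z*e^+_Z$. The score of $s$ is included in $\ell'_Z$. This proves (10). □

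### 4.5 Overall Algorithm

**Algorithm 1** Posteriors of Def, Poss and Id for all pairs.

(a) Compute all $A_v$ by zeta transforms, and compute $H=M^{-1}\delta_\emptyset$.

(b) Use (7) with $Q=\emptyset$ to compute and store $\ell_{Z,\emptyset}$ for all $Z$ and $s$.

(c) For each $P$, compute $L(P,\cdot,\cdot,\cdot)$ by (7) in order of increasing $|Q\cup X|$. Then, for each $Q$, $s$ and $t$, evaluate the terms of (8)–(10) by (6) and add them to running totals.

(d) Divide the totals by $H(V)$, and take complements for Def and Poss.

### 4.6 Time and Space Complexity

**Unbounded indegree.** For fixed $P,Q,X,x$, the inner sum in (7) is a superset zeta transform. It gives the values for all $A$ in $O(n2^{|X|})$ operations. Thus all of $L$ takes $O(n^25^n)$ operations.

Now fix $P,Q,s,t$ and let $k=n-|Z|$. In every term, $\alpha$ is supported on supersets of $Q$. So (6) needs $M(H^P)$ only on sets between $P$ and $V-Q$, and all later functions are supported on supersets of $Z$. Both ranges are Boolean lattices of dimension $k$. On such a lattice, a convolution or an application of $M$ or $M^{-1}$ takes $O(3^k)$ operations. Here the products in (2) are built one factor at a time, and $M^{-1}$ is applied by forward substitution. Since

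$$\sum_{P\cap Q=\emptyset}3^{\,n-|P|-|Q|}=5^n,$$

all pairs take $O(n^25^n)$ operations. Forming the functions $g_{P,Q}$ takes only $O(n^24^n)$. Step (b) stores $O(n3^n)$ numbers, and the table $L$ for one $P$ has at most $4^n$ entries.

**Indegree at most a constant $d$.** Only the $O(n^d)$ pairs $(P,Q)$ with $|Z|\le d$ contribute. There are $O(n^{d+1}2^n)$ nonzero products in (7), and each is added to at most $2^d$ entries. The total is $O(n^{d+2}3^n)$ operations and $O(n^{d+1}2^n)$ space.

For a smaller base we use Theorem 1 of Koivisto and Röyskö (2020). It states that, for given set functions $f_i$, all values $\sum_{S\subseteq T}\prod_{i\in T}f_i(S)$ can be computed in $O(2.985^n)$ operations. To obtain $Mh$, add an element $0$ with $f_0(S)=[0\in S]\,h(S-0)$. For $i\in V$, put $f_i(S)=1$ if $i\in S$ and $f_i(S)=-A_i(S-0)$ otherwise. The value at $T+0$ is then $(Mh)(T)$.

Further, $M^{-1}=\sum_{j=0}^n(I-M)^j$, and a subset convolution takes $O(n^22^n)$ operations (Björklund et al., 2007). The total is $O(n^{d+3}2.985^n)$. We have proved the following.

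**Theorem 2** *Given the local scores in (1), the exact posteriors of Def, Poss and Id for all ordered pairs of nodes can be computed*

1. *in $O(n^25^n)$ arithmetic operations and $O(4^n)$ space, with no bound on the indegree;*
2. *in $O(n^{d+2}3^n)$ operations and $O(n^{d+1}2^n)$ space, if the indegree is at most a constant $d$;*
3. *in $O(2.986^n)$ operations, if the indegree is at most a constant.*

### 4.7 Essential Edges and Interventions

The same certificates give the edges of the essential graph. They also give the possible parent sets of a node, which Maathuis et al. (2009) use to bound causal effects.

**Theorem 3** *Within each of the bounds of Theorem 2, and under the corresponding assumptions, one can compute the posteriors of all directed and undirected edges of the essential graph. One can also compute, for every $s$ and $Z$, the posterior probability that some member of $\mathcal E(G)$ has $Pa(s)=Z$.*

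*Proof.* With $\beta=\delta_\emptyset$, equation (5) imposes no path condition. By Lemmas 4(b) and 5, $Z$ is a possible parent set of $s$ iff some thread ending at $Z+s$ is anchored in $Z$. This event has weight

$$\sum_{P\cup Q=Z}\Phi(P,\delta_Q*\ell_{P,Q},\delta_\emptyset).$$

By Lemma 4, an edge $s\to t$ of $G$ is undirected in the essential graph iff such a thread exists for $Z=Pa(t)-s$. This event has weight

$$\sum_{P,Q:\ t\notin Z}B_t(Z+s)\,\Phi(P,\delta_Q*\ell_{P,Q}*\delta_{\{t\}},\delta_\emptyset).$$

Adding the corresponding weight for $t\to s$ gives the undirected edge. Subtracting it from $w(s\to t)=\sum_{s\in P\subseteq V-t}B_t(P)\Phi(P,\delta_{\{t\}},\delta_\emptyset)$ gives the directed edge. The analysis in Section 4.6 applies to these sums. □

The protein signaling data analyzed by Chen et al. (2015) include interventions. Suppose the data consist of an observational regime and perfect interventions on known sets $I_1,\dots,I_q$. The weights keep the form (1). Let the *type* of a node be the collection of target sets that contain it. Two DAGs are then equivalent iff they are Markov equivalent and agree on every edge between nodes of different types (Hauser and Bühlmann, 2012).

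**Theorem 4** *Theorems 2 and 3 hold for this interventional equivalence and its essential graph. It suffices to set $\alpha$ and $\beta$ to zero, in every term that counts threads, on all sets containing a node whose type differs from that of $s$.*

*Proof.* We use auxiliary intervention nodes, similarly to Yang et al. (2018). For each $I_j$, add two source nodes, each a parent of every node of $I_j$. Call the result $G^+$. The new v-structures fix the new edges and the direction of every edge between different types. By (F1), $\mathcal E(G^+)$ consists exactly of the augmented members of the interventional class of $G$.

Apply to $G^+$ the indicator identities from the proofs of Theorems 1 and 3. Every block counted there lies in the chain component of $s$. So its nodes are original nodes with the type of $s$, and their auxiliary parents all lie in the base. Deleting these parents from the base is a bijection onto the corresponding certificates in $G$ whose nodes all have the type of $s$. Signs and paths to $t$ are unchanged. Hence the sums run over subsets of $V$ only. □

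## 5 A WORKED EXAMPLE

Let $V=\{s,t,a\}$ and $B_v\equiv1$, so that $w$ counts DAGs and $H(V)=25$. Table 1 lists the terms of Theorem 1, evaluated by hand.

Table 1: Terms of (8)–(10) for three nodes

| $P$ | $Q$ | ¬Def | ¬Poss | Id |
|---|---|---|---|---|
| ∅ | ∅ | 4 | 6 | 7 |
| $t$ | ∅ | 4 | 6 | 6 |
| $a$ | ∅ | 3 | 3 | 4 |
| $t,a$ | ∅ | 3 | 3 | 3 |
| ∅ | $t$ | 4 | −6 | −6 |
| ∅ | $a$ | 2 | −3 | −4 |
| $a$ | $t$ | 1 | −1 | −1 |
| $t$ | $a$ | 1 | −1 | −1 |
| ∅ | $t,a$ | 2 | 0 | 0 |
| **Total** | | **24** | **7** | **8** |

Direct enumeration agrees. Only $s\to t\leftarrow a$ makes $s$ a definite ancestor of $t$. Poss fails in the five DAGs where $s$ and $t$ are disconnected, in $s\to a\leftarrow t$, and in $t\to s\leftarrow a$. Id holds in these seven DAGs and in $s\to t\leftarrow a$.

## 6 SUMMARY

We have given exact single-exponential algorithms, under structure-modular priors, for the posterior probability that an equivalence class implies an ancestor relation, excludes it, or identifies the corresponding causal effect. When equivalent DAGs have equal likelihood, the first two give the exact range over which the prior within classes can move the ordinary ancestor posterior. For constant indegree, the cost is within a polynomial factor of the Koivisto–Röyskö bound for the marginal likelihood alone.

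The results are theoretical, and we have not implemented the algorithms. The sums are signed, so an implementation will need exact or extended-precision arithmetic. We do not know whether the base 3 can be reached without a bound on the indegree.
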